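# A Sampling Theorem without Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unnikrishnan, Haghighatshoar and Vetterli, and in greater generality Dokmanić, showed that $2n$ generic linear measurements determine every vector in an $n$-dimensional space even when their order is lost. We prove the counterpart for bandlimited signals on the real line, whose infinitely many samples may be permuted arbitrarily. Sample at $D$ times the Nyquist rate, with an arbitrarily small random perturbation of the positions and gains, and consider the signals that decay like $\exp(-(\log|t|)^\alpha)$. If $D>2$ and $\alpha>2$, then with probability one no two of them have the same unordered samples. If $D<2$ or $\alpha<2$, then two of them do, whatever the perturbation. In particular, no oversampling factor suffices for bandlimited Schwartz functions. Uniqueness survives the loss of finitely many samples and, up to a global sign, the loss of all signs.

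## I. Introduction

Suppose that a very long line of calibrated sensors measures a bandlimited field. Each sensor sends one number to a receiver. The receiver knows where the sensors are, but not which of them sent which number. Does Shannon's theorem survive?

With known positions $t_k$ and gains $w_k$, the receiver observes

$$y_k=w_{\sigma(k)}\,f(t_{\sigma(k)}),\qquad k\in\mathbb Z, \tag{ULS}$$

where $\sigma$ is an unknown permutation of $\mathbb Z$. A perfectly uniform array cannot work, since it confuses $f$ with its shifts. The question is whether a generic array does.

For finitely many measurements the answer is well understood. Unnikrishnan, Haghighatshoar and Vetterli [1] proved that a generic $m\times n$ matrix $A$ with $m\ge 2n$ allows every $x$ to be recovered from a permutation of $Ax$; see also Han, Lv and Sun [3]. Dokmanić [2], motivated in part by unlabeled recordings of wavefields, extended the result from permutations to countable families of invertible diagonalizable maps, in general up to scale. Tsakiris and Peng [4], [5] treat non-invertible maps and unions of subspaces, and there are related results for compact groups [6]. All of these concern finite-dimensional signals.

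Work on sampling at unknown locations also assumes finitely many Fourier coefficients [7]–[9]. The closest infinite-dimensional result we know is Thakur's [10]: above twice the Nyquist rate, *labeled* but unsigned samples determine a real bandlimited function up to sign.

The argument of [2] discards one null set of matrices for each pair of transformations. It cannot reach (ULS), because $\mathbb Z$ has uncountably many permutations. We show that this obstacle is real, and we locate it. At $D$ times the Nyquist rate, for signals bounded by a multiple of $\exp(-(\log(2+|t|))^\alpha)$, *almost all* arrays determine *all* signals when $D>2$ and $\alpha>2$. No array does when $D<2$ or $\alpha<2$. The first threshold is the analogue of $m\ge 2n$. The second has no finite-dimensional counterpart.

The count behind the factor two is simple. Two signals $f,g$ have two degrees of freedom per Nyquist interval, while a permutation imposes $D$ equations. The difficulty is to find a finite set on which to count, since a bandlimited signal can take any values at finitely many points. We count where $f^2-g^2$ or the Wronskian of $f$ and $g$ is above a threshold. On this set the degrees of freedom are the zeros of those two functions, which potential theory controls. Hyperbolic rotations make the other samples negligible, at the price of replacing the permutation by a more general orthogonal transformation.

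The exponent two arises as follows. If $N$ samples exceed $e^{-u}$, naming the partner of a sample costs $\log N$. We need $N$ to be nearly constant while $u$ changes by much more than this cost, which can be arranged when $(\log N)^2\ll u$.

We address uniqueness only, and we do not settle the boundary cases $D=2$ and $\alpha=2$.

## II. Main Result

A *signal* is a real, continuous, integrable function whose Fourier transform is supported in $[-\pi,\pi]$. It is entire of exponential type at most $\pi$, and the Nyquist rate is $1$. For $\alpha>1$ put

$$e_\alpha(t)=\exp\big(-(\log(2+|t|))^\alpha\big),$$

and let $\mathcal B_\alpha$ be the space of signals bounded by a multiple of $e_\alpha$. It consists of Schwartz functions and is dense in the real Paley–Wiener space. Uniqueness for complex signals follows by taking real and imaginary parts.

A *design* of rate $D$ is a sequence $(t_k,w_k)_{k\in\mathbb Z}$ with

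$$k/D\le t_k\le (k+\tfrac12)/D,\qquad 1\le w_k\le 2 .$$

We write $f[k]=w_kf(t_k)$, and $f\sim g$ if $f[\sigma(k)]=g[k]$ for some permutation $\sigma$ and all $k$. A design is *random* if the pairs $(t_k,w_k)$ are independent and have densities bounded by $(2+|k|)^A$ for some $A$. This allows arbitrarily small perturbations of uniform sampling, even ones that tend to zero polynomially. Unless stated otherwise, the constants $C,c>0$ depend only on $D,\alpha,A$ and may change from line to line.

We begin with a quantitative Sard lemma. The idea is Yomdin's [11]. We include a proof because we need the dependence on the dimension.

**Lemma 1.** *Let $Z=\{z\in\mathbb R^N: E_i(z)=0,\ Q_j(z)>0\}\subseteq[-2,2]^N$ be defined by polynomials of degree at most $d\ge2$, with at most $4N$ inequalities and with the $\nabla E_i$ independent on $Z$. Let $x$ denote the first $\mu$ coordinates of $z$. Suppose that every tangent space of $Z$ has a subspace of codimension at most $r\le\mu$ on which $|\dot x|\le\delta|\dot z|$, where $\delta\le1$. Then the projection of $Z$ to $x$ has measure at most $d^{CN}\delta^{\mu-r}$.*

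*Proof.* Consider the map

$$(z,\lambda,\nu)\mapsto \sum_i\lambda_i\nabla E_i+\sum_{l\le\mu}\nu_l\nabla x_l-\sum_j\nabla Q_j/Q_j,\qquad z\in Z,$$

from a manifold of dimension $N+\mu$ to $\mathbb R^N$. Choose a regular value $a$. Its preimage $\Sigma$ is a manifold of dimension $\mu$, or is empty.

The function $\langle a,z\rangle+\sum_j\log Q_j$ attains its maximum on each nonempty fiber of $x:Z\to\mathbb R^\mu$. Over a regular value of $x$, the maximizer lifts to $\Sigma$ by the Lagrange multiplier rule. Thus $\Sigma$ covers almost all of the projection.

On a $\mu$-dimensional subspace of a tangent space of $Z$, the map $\dot z\mapsto\dot x$ has all singular values at most $1$, and $\mu-r$ of them at most $\delta$. By the Cauchy–Binet formula, the measure of the projection is at most

$$\int_\Sigma|dx|\le\delta^{\mu-r}\sum_{|J|=\mu}\int_\Sigma|dz_J| .$$

Each integral on the right is at most $4^\mu$ times the largest number of isolated points in a fiber of $z_J$ on $\Sigma$. After adding variables for the $1/Q_j$, these are isolated points of a real algebraic set given by equations of degree at most $d+1$ in $CN$ variables. By Milnor's bound [12], such a set has at most $(2d+2)^{CN}$ components. There are at most $2^N$ sets $J$. ∎

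Our main lemma says that polynomials of high degree behave like a family with one parameter for each nearby zero of their Wronskian. For a row $P$ of $\rho\in\{1,2\}$ functions, put $\operatorname{Wr}P=P_1$ if $\rho=1$, and $\operatorname{Wr}P=P_1P_2'-P_1'P_2$ if $\rho=2$. Call $P$ *$d$-tame* if its entries are real polynomials of degree at most $d$, bounded by $e^d$ on the unit disc, and $\max_{|s|\le1}|\operatorname{Wr}P|\ge e^{-d}$.

**Lemma 2.** *Let $d$ be large and $1/\log d\le\eta\le1/8$. Consider $B$ blocks, where block $i$ has a rank $\rho_i\in\{1,2\}$, an integer $z_i\ge0$, and $m_i\le d$ sensors. Put $\mu=\sum\rho_im_i$ and fix a subspace $\Lambda\subseteq\mathbb R^\mu$. Assign to each sensor a point $(s_k,w_k)\in(-1+4\eta,1-4\eta)\times(1,2)$. Call the assignment solvable if there are $d$-tame rows $P^i$ of length $\rho_i$ such that*

- *$\operatorname{Wr}P^i$ has at most $z_i$ zeros in $|s|<1-\eta$, and none at the sensors of block $i$;*
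- *the vector $y$ formed by the values $w_kP^i(s_k)$, for $k$ in block $i$ and all $i$, lies in $\Lambda$.*

*Then the solvable assignments have measure at most*

$$\exp\Big(CBd\log^3d-\frac{c\sqrt d}{\log d}\Big(\mu-\dim\Lambda-\sum_iz_i-3B\sqrt d\Big)\Big). \tag{1}$$

*Proof.* We may assume that the inner bracket in (1) is positive. Put $\kappa=d\log^3d$. To a row $P$ associate the matrix $M=P$ if $\rho=1$, and the matrix $M$ with rows $P$ and $P'/\kappa$ if $\rho=2$.

*A good circle.* Let $P$ be tame, and let $\zeta$ run over the at most $3d$ zeros of $P_1\operatorname{Wr}P$. Delete from $[1-3\eta,1-2\eta]$ the radii within $d^{-2}$ of some $|\zeta|$. The mean of $\sum_\zeta|r-|\zeta||^{-1}$ over the remaining radii is $O(d\log^2d)$. Hence this interval contains a multiple $r$ of $d^{-3}$ such that

$$\sum_\zeta|s-\zeta|^{-1}\le\kappa\quad\text{on }\Gamma=\{|s|=r\}.$$

If $\rho=2$, then $P''=aP+bP'$ with $b=(\operatorname{Wr}P)'/\operatorname{Wr}P$ and $a=P_1''/P_1-bP_1'/P_1$. On $\Gamma$ we have $|b|\le\kappa$ and $|a|\le2\kappa^2$. For either rank, therefore, $\|M'M^{-1}\|\le4\kappa$ on $\Gamma$. Factoring $\operatorname{Wr}P$ shows that $|\operatorname{Wr}P(r)|\ge e^{-d-2\kappa}$, so $\|M(r)^{\pm1}\|\le e^{C\kappa}$.

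*A coarse cover.* Give $GL_\rho(\mathbb C)$ a right-invariant Riemannian metric and fix a maximal $1$-separated subset. Record $r$, and record an element of this subset nearest to $M(s)$ at each of $\lceil\kappa\rceil$ equally spaced points of $\Gamma$, starting from $s=r$. The first element is within $C\kappa$ of the identity, so it has $e^{C\kappa}$ possible values. Each later one has $C$ possible values given its predecessor. Thus there are at most $e^{C\kappa}$ records.

Consider the tame rows that have a given record and satisfy the bound $z_i$ on zeros. Any two of their matrices satisfy $\|MM_0^{-1}\|\le C$ on $\Gamma$. Fix one such $M_0$ and define a norm on rows of degree at most $d$ by

$$\|\dot P\|_0=\max_\Gamma\|\dot MM_0^{-1}\|.$$

By John's theorem there is a Euclidean norm with $C_1\|\cdot\|_0\le|\cdot|\le 2C_1\sqrt d\,\|\cdot\|_0$, where $C_1$ is a large constant. The rows under consideration can be covered by $d^{Cd}$ open unit balls of this norm, centered at such rows.

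In the ball centered at $P_*$ we have $\|MM_*^{-1}-I\|\le\frac12$ on $\Gamma$. By the argument principle, for every $P$ in the ball, $\det M$ has at most $z_i$ zeros inside $\Gamma$ and none on $\Gamma$. Moreover,

$$\|\dot MM^{-1}\|\le|\dot P|\quad\text{on }\Gamma,\text{ for all }\dot P. \tag{2}$$

There are at most $e^{CB\kappa}$ ways to choose a ball for every block. Fix one choice.

*The tangent count.* By Fubini's theorem we may also fix the $s_k$ in the blocks of rank one. Let $x\in\mathbb R^\mu$ collect the remaining $s_k$ and all the $w_k$. Let $Z$ be the set of $(x,P^1,\dots,P^B)$ such that $x$ is in its box, each $P^i$ is in its ball, $(\operatorname{Wr}P^i(s_k))^2>0$ at the sensors, and $y\in\Lambda$.

In orthonormal coordinates centered in the balls, $Z$ has the form required by Lemma 1, with $N\le CBd$ and degree $O(d)$. Its equations have independent gradients because $\partial y/\partial x$ is invertible.

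For a tangent vector, write in each block $\dot P=aM$, where $a$ is a row of rational functions. We impose three groups of linear conditions.

1. We require $\dot y=0$. Since $\dot y\in\Lambda$, this takes at most $\dim\Lambda$ conditions.
2. We require $a$ to have no poles inside $\Gamma$. By the Smith normal form of $M$, this takes at most $z_i$ complex conditions. Their solution space is invariant under conjugation, so its real codimension is also at most $z_i$.
3. We require $a$ to vanish to order $\lceil\sqrt d\rceil$ at $0$. This takes at most $3\sqrt d$ conditions per block.

The first group gives $\dot w_k=-w_ka_1(s_k)$ and, in rank two, $\dot s_k=-a_2(s_k)/\kappa$. The row $a$ is the first row of $\dot MM^{-1}$. By (2) and the Schwarz lemma, $|a(s_k)|\le e^{-\eta\sqrt d}|\dot P|$. Lemma 1 therefore applies with $\delta=C\sqrt d\,e^{-\eta\sqrt d}$. Summing over the choices of balls gives (1). ∎

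Next we choose the set on which to count. Let $\alpha>2$ and define $\gamma>0$ by $1/\alpha=1/2-3\gamma$. For a large integer $n$ put

$$Y=n^{1/2+\gamma},\qquad K=Y\log^4n,\qquad R=n^{1/2+2\gamma},\qquad\eta=1/\log n,$$

so that $n^{1/\alpha}\ll\sqrt n\ll Y\ll K\ll R\ll n$. A *window* is an interval $I=[iY,(i+1)Y]$ with $i\in\mathbb Z$. Its *core* is the concentric open interval of length $(1-4\eta)Y$, and $\mathbb D_I$ is the concentric disc of radius $Y$.

**Lemma 3.** *Let $F\not\equiv0$ and $W$ be real entire functions of exponential type at most $2\pi$, bounded by $e_\alpha$ on $\mathbb R$. For every large $n$ there are $\varepsilon\in[e^{-2n},e^{-n}]$ and a nonempty family of windows $I$ in $|t|\le\exp(Cn^{1/\alpha})$ with the following properties. Each window has a rank $\rho_I\in\{1,2\}$ and a concentric circle $\Gamma_I$ of radius between $(1-\eta)Y/2$ and $Y/2$. Writing $L=Y\sum\rho_I$:*

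*(a) In any design, only $o(L)$ points $t_k$ outside the cores have $|F(t_k)|>\varepsilon^2$.*

*(b) Let $z_I$ be half the number of zeros of $F$ inside $\Gamma_I$ if $\rho_I=1$, and the number of zeros of $W$ there if $\rho_I=2$. Then $\sum z_I\le(1+o(1))L$.*

*(c) Put $\Theta_I=\max(\varepsilon,\sup_{\mathbb D_I}|F|^{1/2})$. On $\Gamma_I$,*

$$\begin{aligned}&|F|\ge e^{-CK}\Theta_I^2,\quad \Theta_I\ge e^{R/2}\varepsilon,\quad|W|\le e^{-R/2}\varepsilon\Theta_I&&\text{if }\rho_I=1,\\ &|W|\ge e^{R/2}\varepsilon\Theta_I&&\text{if }\rho_I=2.\end{aligned}$$

*Proof.* For a nonzero $v\in\{F,W\}$ let $U_v(x,y)\le0$ be the Poisson integral of $\log|v|$. For each zero $\zeta$ of $v$ put $\zeta^*=\operatorname{Re}\zeta-i|\operatorname{Im}\zeta|$. We use the Nevanlinna factorization of $v$ in the upper half-plane and the Cartwright product $v(z)=cz^m\lim_{r\to\infty}\prod_{0<|\zeta|<r}(1-z/\zeta)$ [13, Lectures 16–17]. Together they give a constant $a_v\in[0,2\pi]$ such that

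$$U_v(x,y)+a_vy-\log|v(z)|=\sum_\zeta\log\frac{|x+iy-\zeta^*|}{|z-\zeta|}\ge0 \tag{3}$$

whenever $\operatorname{Re}z=x$ and $|\operatorname{Im}z|\le y$. Hence

$$G_v:=\partial_yU_v+a_v=\sum_\zeta\frac{y+|\operatorname{Im}\zeta|}{|x+iy-\zeta^*|^2}. \tag{4}$$

Each term of (4) has integral $\pi$ in $x$. Differentiating the Poisson kernel gives

$$|\partial_xG_v|\le G_v/y,\qquad|\partial_xU_v|\le|U_v|/y. \tag{5}$$

When the height $y$ is omitted, it equals $Y$.

*The level.* Put $V_0=0$, $V_1=U_F/2$ and $V_2=U_W$, with $V_2=-\infty$ if $W\equiv0$. Let $\rho(x,u)$ be the smallest $\rho\in\{0,1,2\}$ that maximizes $V_\rho(x)+\rho u$. It is nondecreasing in $u$, and so is $\ell(u)=\int\rho(x,u)\,dx$.

Half the mass of the Poisson kernel lies within $Y$ of its center. The decay of $F$ and $W$ therefore implies that $\rho(x,2n)=0$ for $|x|>\exp(Cn^{1/\alpha})$. By (3), $U_F\ge\log|F|-2\pi Y$, so $\ell(n)\ge1$ for large $n$. Since $n/R\gg n^{1/\alpha}$, there is a $u\in[n+R,2n-R]$ with

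$$\ell(u+R)\le(1+o(1))\,\ell(u-R). \tag{6}$$

Put $\varepsilon=e^{-u}$, $\ell=\ell(u)$, $S_\rho=\{\rho(\cdot,u)=\rho\}$ and $S^+=\{\rho(\cdot,u+R)>0\}$.

*Two consequences of convexity.* By Jensen's inequality and the semigroup property of the Poisson kernel, $\int\max_\rho(V_\rho(x,y)+\rho u)\,dx$ is nonincreasing in $y$. Thus

$$\sum_{\rho=1,2}\int_{S_\rho}\big(V_\rho(x,y)-V_\rho(x,Y)\big)\,dx\le0\qquad(y>Y).$$

Dividing by $y-Y$ and letting $y\downarrow Y$ gives

$$\tfrac12\int_{S_1}G_F+\int_{S_2}G_W\le\pi\ell. \tag{7}$$

Now take $(\rho,v)=(1,F)$ or $(2,W)$, and let $S=\{V_\rho>-\rho(u+R)\}\subseteq S^+$. The same argument, applied to the positive part of $V_\rho+\rho(u+R)$, gives

$$\int_S\int_Y^yG_v\le2\pi(y-Y)|S|\qquad(y>Y).$$

On $S$ we have $|U_v(x,n)|\le Cn$, because $\partial_yU_v\ge-2\pi$. So (5) gives $|\partial_xU_v(x,Y)|\le C+\int_Y^nG_v\,dy/y$ there. Summing over dyadic ranges of $y$, we conclude that

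$$\hat V_\rho=\max(V_\rho,-\rho(u+R))$$

has total variation at most $C\ell\log n$.

*The windows.* Let $I^*$ be the interval concentric with $I$ of length $Y\log n$. Select $I$, with rank $\rho\in\{1,2\}$, if

1. some $x_I\in I$ has $\rho(x_I,u-R)=\rho(x_I,u+R)=\rho$;
2. $\hat V_1$ and $\hat V_2$ oscillate by at most $Y\log^3n$ on $I^*$;
3. $\int_IG_v\le Y\log^3n$, where $v=F$ if $\rho=1$ and $v=W$ if $\rho=2$.

With $\hat V_0=0$, the first condition implies

$$V_\rho(x_I)+\rho u\ge\hat V_{\rho'}(x_I)+\rho'u+R\qquad(\rho'\ne\rho). \tag{8}$$

The second then implies $I^*\subseteq S_\rho$.

By (6), all of $S^+$ except a set of measure $o(\ell)$ lies in windows satisfying condition 1. The windows failing condition 2 have total length $O(\ell/\log n)$, by the variation bound. Those failing only condition 3 have total length $o(\ell)$, by (7). Hence $L=(1-o(1))\ell$, and the part of $S^+$ outside the cores has measure $o(L)$.

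If $|F(t_k)|>\varepsilon^2$, then (3) and (5) give $V_1\ge-u-CY$ on $[t_k-1,t_k+1]$, so this interval lies in $S^+$. If $t_k$ is outside the cores, so is at least half of the interval. These intervals have bounded overlap, which proves (a).

A zero inside $\Gamma_I$ contributes $\pi-o(1)$ to $\int_{I^*}G_v$, and the interiors of the circles are disjoint. Thus (7) proves (b).

For (c), let $v$ be as in condition 3. By (5), $G_v\le C\log^3n$ on $I$, so $v$ has at most $CY\log^3n$ zeros in $\mathbb D_I$. We can therefore choose $\Gamma_I$ at distance at least $1/n$ from all its zeros. Take $z\in\Gamma_I$ and $x=\operatorname{Re}z$, and let $g_\zeta$ be the term of (4) at $(x,Y)$. Directly,

$$|z-\zeta|^2\ge(1-4Yg_\zeta)\,|x+iY-\zeta^*|^2,\qquad|x+iY-\zeta^*|\le1/g_\zeta .$$

The corresponding term of (3) is thus at most $CYg_\zeta$ if $Yg_\zeta\le1/8$, and at most $\log(8Yn)$ otherwise. In both cases it is at most $CYg_\zeta\log n$. It follows that $\log|v|\ge U_v(x_I)-CK$ on $\Gamma_I$.

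On $\mathbb D_I$, (3) and condition 2 give $\log|F|\le2\hat V_1(x_I)+CK$ and $\log|W|\le\hat V_2(x_I)+CK$. Combining these bounds with (8) proves (c). ∎

We can now prove the sampling theorem.

**Theorem 4.** *Let $D>2$ and $\alpha>2$. With probability one over a random design of rate $D$, all $f,g\in\mathcal B_\alpha$ with $f\sim g$ satisfy $f=g$.*

*Proof.* We construct events $\mathcal E_n$, independent of the signals, with $\Pr(\mathcal E_n)\to0$. A design that admits a counterexample will lie in $\mathcal E_n$ for all large $n$. This proves the theorem.

Suppose that $f\sim g$ and $f\ne g$. Assume for now that $g\ne-f$, and put

$$p=f+g,\qquad h=f-g,\qquad F=ph,\qquad W=ph'-p'h .$$

Signals have bounded derivatives, so after rescaling we may assume $|f|,|g|,|F|,|W|\le e_\alpha$. Apply Lemma 3. On each $\mathbb D_I$ we have $|p|,|h|\le2e^{\pi Y}$. Call a quantity *negligible* if its modulus is at most $\varepsilon e^{CK}$.

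*Step 1: Balancing $p$ and $h$.* The *boost* by $\tau$ is the linear map $(a,b)\mapsto(a^\flat,b^\flat)$ given by

$$a^\flat+b^\flat=e^{-\tau}(a+b),\qquad a^\flat-b^\flat=e^{\tau}(a-b).$$

It preserves $a^2-b^2$. We boost every pair $(f[k],g[k])$ with $t_k$ in a core, and mark $\rho_I$ of its entries as *active*.

Suppose that $\rho_I=1$. The logarithmic derivative of $h/p$ is $W/F$. By Lemma 3(c), $\log(h/p)$ varies by at most $e^{-R/3}\varepsilon/\Theta_I$ along $\Gamma_I$. Let $\tau$ be the value of $\frac12\log|p/h|$ at a real point of $\Gamma_I$, rounded to a multiple of $e^{-3n}$. Then $|\tau|\le Cn$, and on $\Gamma_I$

$$e^\tau h=\pm e^{-\tau}p\,\big(1+O(e^{-R/3}\varepsilon/\Theta_I+e^{-3n})\big),\qquad|e^{-\tau}p|\le2\Theta_I,$$

with a fixed sign. Hence one of the boosted functions $f^\flat,g^\flat$ is bounded by $\varepsilon$ on $\Gamma_I$, and therefore inside it.

Call the other function $v_I$. On $\Gamma_I$ it satisfies $v_I^2=\pm F+O(\varepsilon^2)$, so $|v_I|\ge e^{R/3}\varepsilon$. By Rouché's theorem it has $z_I$ zeros inside $\Gamma_I$. We use this boost throughout the core, and the entries $v_I[k]$ are the active ones.

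Suppose that $\rho_I=2$. Let $q$ be analytic in $\mathbb D_I$ and real on the real axis, with

$$\operatorname{Re}q=\log\big(\max(|p|,e^{-5n})/\Theta_I\big)\quad\text{on }\partial\mathbb D_I.$$

By the maximum principle,

$$|e^{-q}p|\le\Theta_I,\qquad|e^qh|\le\Theta_I,\qquad|\operatorname{Re}q|\le Cn\quad\text{in }\mathbb D_I. \tag{9}$$

We boost the $k$th pair by an integer nearest to $q(t_k)$. Both entries are active.

Let $y\in\mathbb R^\mu$ be the vector of active entries. Then $\mu=(D-o(1))L$.

*Step 2: From a permutation to an orthogonal transformation.* Let $\mathcal K$ be the set of $k$ such that $t_k$ is in a core or $|F(t_k)|>\varepsilon^2$. It has $O(L)$ elements, all of modulus at most $\exp(Cn^{1/\alpha})$. Moreover,

$$\sum_{k\notin\mathcal K}\big|f[k]^2-g[k]^2\big|\le4\sum_k\min(\varepsilon^2,e_\alpha(t_k))\le\varepsilon^2e^K .$$

For $k\in\mathcal K$, let $k'$ be the first return to $\mathcal K$ of the orbit $\sigma(k),\sigma^2(k),\dots$. Telescoping along the orbit gives

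$$\big|g[k]^2-f[k']^2\big|\le\varepsilon^2e^K. \tag{10}$$

If the orbit never returns, its values tend to zero, and telescoping gives $g[k]^2\le\varepsilon^2e^K$. Likewise, $f[l]^2\le\varepsilon^2e^K$ if $l\in\mathcal K$ is not a first return. We can therefore extend $k\mapsto k'$ to a permutation of $\mathcal K$ that satisfies (10).

Call $(g[k],f[k'])$ a *link*. A boost by an integer of size $O(n)$ makes both entries of a link negligible. Indeed, if their sum or difference exceeds $\varepsilon e^{K/2}$, shrink it to about that size and use (10).

Leave the pairs $(f[k],g[k])$ with $k\in\mathcal K$ outside the cores unboosted, and call their entries *free*. By Lemma 3(a) there are $o(L)$ of them.

We now have $2|\mathcal K|$ pairs, counting the links. Let $\xi$ and $\xi'$ be the vectors of their first and second entries after boosting. Regard them as linear functions of the $2|\mathcal K|$ variables $f[k],g[k]$. Identically in these variables,

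$$|\xi|^2-|\xi'|^2=\sum_{k\in\mathcal K}\big(f[k]^2-g[k]^2\big)+\sum_{k\in\mathcal K}\big(g[k]^2-f[k']^2\big)=0 .$$

Since the map to $(\xi,\xi')$ is injective, it follows that $\xi=T\xi'$ for an orthogonal matrix $T$. This matrix depends only on the map $k\mapsto k'$ and the boosts.

Every entry of $\xi$ and $\xi'$ is active, free or negligible. One of the two vectors has at most $\mu/2$ active entries. In that vector, set to zero the entries that are neither active nor free, and recompute the other vector using $T$ or $T^{-1}$. By orthogonality this changes $y$ negligibly. Thus $y$ is at negligible distance from a subspace $\Lambda\subseteq\mathbb R^\mu$ with

$$\dim\Lambda\le\mu/2+o(L). \tag{11}$$

This subspace is determined by $T$ and by which entries are active or free.

It remains to obtain (11) when $g=-f$. In that case apply Lemma 3 and Step 1 to the pair $(f,0)$. All ranks are one and $v_I=f$. Because $f\sim-f$, the nonzero samples of $f$ can be split into pairs of opposite values. A core sample is paired with another core sample, or is paired with one of $o(L)$ other elements of $\mathcal K$, or is negligible. So (11) holds for a subspace determined by this pairing.

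*Step 3: An exact polynomial solution.* Enlarge $\Lambda$ to contain the all-ones vector. A negligible change now takes $y$ to a point of $\Lambda$ with no zero entries. We realize this change by Lagrange interpolation in each core. There are $O(Y)$ separated nodes, so the interpolants of negligible data are bounded on $\mathbb D_I$ by $(CY)^{CY}\varepsilon e^{CK}$, which is again negligible.

In rank one, add the interpolant to $v_I$. By Rouché's theorem the number of zeros inside $\Gamma_I$ remains $z_I$.

In rank two, add the interpolants to $p^\flat=e^{-q}p$ and $h^\flat=e^qh$. We have

$$W=p^\flat(h^\flat)'-(p^\flat)'h^\flat-2q'p^\flat h^\flat .$$

By (9) and interior derivative estimates, $W$ changes on $\Gamma_I$ by at most $e^{CK}\varepsilon\Theta_I$. By Lemma 3(c), it too keeps $z_I$ zeros inside $\Gamma_I$.

The modified row, $v_I$ or $(p,h)$, is bounded by $e^{Cn}$ on $\mathbb D_I$, and its Wronskian has modulus at least $e^{-Cn}$ on $\Gamma_I$. Replace it by its Taylor polynomial of degree $d=C_0n$ at the center of $I$, and restore the core samples by another interpolation. If the integer constant $C_0$ is large enough, the Wronskian changes on $\Gamma_I$ by less than half its modulus.

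Finally, in rank two, add an arbitrarily small generic row multiple of $\prod_k(t-t_k)$, with the product over the core. This preserves the core samples and makes the Wronskian nonzero at each of their positions.

Rescale each window to $[-1,1]$, and absorb the rank-two boosts and the passage from $(f,g)$ to $(p,h)$ into $\Lambda$. The rows are $d$-tame. Ignoring the null event that some gain equals $1$ or $2$, the core sensors form a solvable assignment in the sense of Lemma 2. With $B$ the number of windows, (11) and Lemma 3(b) give

$$\mu-\dim\Lambda-\sum z_I-3B\sqrt d\ \ge\ \Big(\frac D2-1-o(1)\Big)L\ \ge\ \frac{D-2}4\,BY. \tag{12}$$

*Step 4: The union bound.* The instance of Lemma 2 is specified by the windows, their ranks and zero counts, the set $\mathcal K$, its permutation or pairing, the active and free entries, and the boosts. For a given $B$, these data have at most $\exp(CBYn^{1/\alpha}+CBn)$ possible values. The second term pays for the finely rounded boosts in rank one.

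Let $\mathcal E_n$ be the event that the assignment is solvable for some data satisfying (12). The rescaling and the densities of the design multiply the bound (1) by at most $\exp(CBYn^{1/\alpha})$. Therefore

$$\Pr(\mathcal E_n)\le\sum_{B\ge1}\exp\Big(B\Big(CYn^{1/\alpha}+Cn\log^3n-\frac{cY\sqrt n}{\log n}\Big)\Big).$$

This tends to zero, because $\alpha>2$ and $Y\sqrt n=n^{1+\gamma}$. ∎

We turn to the converses, which hold for every design. We use the classical fact that for each $\beta<1$ there is a signal $\psi$ of arbitrarily small bandwidth with $0\le\psi\le\psi(0)=1$ and $\psi(t)=O(e^{-2|t|^\beta})$ [14].

**Proposition 5 (Converse for the rate).** *For every design of rate $D<2$ there is a nonzero signal $f$, belonging to every $\mathcal B_\alpha$, with $f\sim-f$.*

*Proof.* Choose points $\zeta_j\in[t_{2j},t_{2j+1}]$ and put

$$S(t)=(t-\zeta_0)\prod_{j\ge1}(1-t/\zeta_j)(1-t/\zeta_{-j}).$$

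Since $\zeta_j=2j/D+O(1)$, the product converges locally uniformly in $t$, uniformly in the choice of points. Termwise comparison with the product for $\sin(\pi Dt/2)$ gives

$$|S(t)|\le C(1+|t|)^Ce^{\pi D|\operatorname{Im}t|/2}$$

for $|\operatorname{Im}t|\ge1$, and the Phragmén–Lindelöf principle extends this to all $t$. Take $\psi$ of type at most $\pi(1-D/2)$, with $\beta=1/2$. Then $f=\psi S$ is a nonzero signal in every $\mathcal B_\alpha$.

The quantity $(-1)^j(f[2j]+f[2j+1])$ is nonnegative when $\zeta_j=t_{2j}$ and nonpositive when $\zeta_j=t_{2j+1}$, whatever the other points are. By the Poincaré–Miranda theorem, any finitely many of these quantities can be made to vanish together. By compactness of the product of the intervals, all of them can. Exchanging $2j$ and $2j+1$ then shows that $f\sim-f$. ∎

For the decay threshold, fix $\alpha<2$ and a design of any rate. From now on, $\gamma\in(0,1/4)$ satisfies $\alpha(1+\gamma)<2-2\gamma$. Put $\omega(t)=\exp(-|t|^{1-\gamma})$, so that $\omega(s)\omega(t)\le\omega(s+t)$. Choose $\psi\le C\omega^2$ as above, and let $\psi_k(t)=\psi(t-t_k)/w_k$.

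If $\Omega\ni k$ has at most $N\ge2$ elements, the signal

$$\chi_{k,\Omega}(t)=\psi_k(t)\prod_{l\in\Omega\setminus\{k\}}\frac{t-t_l}{t_k-t_l}$$

has sample $1$ at $k$ and samples $0$ on the rest of $\Omega$. Each factor of the product has modulus at most $1+2D|t-t_k|$, so

$$|\chi_{k,\Omega}(t)|\le N^{CN}\omega(t-t_k). \tag{13}$$

A *bump at $k$* is a signal $b$ with $|b(t)|\le C_2\,\omega(t-t_k)$, where $C_2$ is a large constant. The next lemma will let us imitate a single sample by a signed average of bumps. Its proof adapts the differencing device familiar from the Darmois–Skitovich theorem.

**Lemma 6.** *Let $0<\theta<1/2$, and let $\varphi:\mathbb R\to\mathbb R$ be bounded and vanish on $[-\theta,\theta]$. If $|\sum_l\varphi(b[l])|\le1$ for every bump $b$ at $k$, then $|\varphi|\le C\log^2(1/\theta)$ on $[-1,1]$.*

*Proof.* Let $m$ be a large constant. Partition $\mathbb Z\setminus\{k\}$ into singletons at distance less than $m$ from $k$, and residue classes modulo $m$ beyond that distance. Let $J$ be the number of parts.

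For each part there is a signal $b_i$ with $|b_i|\le C\omega(\cdot-t_k)$ and $b_i[k]=1$ whose samples vanish on that part. For a singleton, use (13). For a residue class, let $X$ be the class together with $k$. The matrix $(\psi_l[l'])_{l',l\in X}$ differs from the identity by at most $1/2$ as an operator in the norm $\sup_l|c_l|/\omega(t_l-t_k)$, once $m$ is large. Inverting it gives $b_i=\sum_{l\in X} c_l\psi_l$.

For $|a|\le2$ and $|s|\le4$, apply the hypothesis to the bumps $a\psi_k+s\sum_{i\in E}b_i$. Sum over $E\subseteq\{1,\dots,J\}$ with signs $(-1)^{|E|}$. Every index $l\ne k$ cancels, because some $b_i[l]=0$. Hence the $J$th differences of $\varphi$ in $[-2,2]$ are at most $2^J$ in modulus.

Whitney's theorem [15] says that a bounded function on an interval whose $J$th differences are at most $1$ is within a constant $C(J)$ of a polynomial of degree less than $J$. Thus $|\varphi-Q|\le C$ on $[-2,2]$ for such a polynomial $Q$, and we may take $Q(0)=0$.

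The set $X'=\{l:\psi_k[l]>\theta\}$ contains $k$ and has $O(\log^2(1/\theta))$ elements. Applying the hypothesis to $a\psi_k$ gives

$$\Big|\sum_{l\in X'}Q(a\psi_k[l])\Big|\le C|X'|\qquad(|a|\le1).$$

The coefficient of $a^i$ in this sum is that of $Q$ multiplied by $\sum_{l\in X'}\psi_k[l]^i\ge1$. So the coefficients of $Q$ are $O(|X'|)$, which proves the claim. ∎

**Theorem 7 (Converse for the decay).** *For every design and every $\alpha<2$ there are linearly independent $f,g\in\mathcal B_\alpha$ with $f\sim g$. In fact, any finitely many samples of $f$ and of $g$ can be prescribed arbitrarily.*

*Proof.* We build the signals and the permutation in stages. Put

$$N_j=\exp(j^{1+\gamma}),\qquad\varepsilon_j=\exp(-j^{2-2\gamma}).$$

At stage $j$ we have signals $f_j,g_j$ and a matching of finitely many samples of $f_j$ with equal samples of $g_j$. We maintain two properties.

- Every unmatched sample has modulus at most $\varepsilon_j$.
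- There is a list $X_j$ of at most $N_j$ points in $[-N_j^{11},N_j^{11}]$, repetitions allowed, that includes the positions of all matched samples and satisfies $|f_j|,|g_j|\le\sum_{x\in X_j}\omega(\cdot-x)$.

We start at a large $j$ with the empty matching and with a sufficiently small multiple of the prescribed samples, interpolated by (13). We undo this scaling at the end.

To pass to stage $j+1$, write

$$N=N_j,\qquad\theta=\varepsilon_{j+1}/(2\varepsilon_j),\qquad\delta=\exp(-j^{1+\gamma/2}),$$

and measure amplitudes in units of $\varepsilon_j$. Note that $\log(1/\theta)\le Cj^{1-2\gamma}$.

Call an unmatched sample *pending* if its modulus exceeds $\theta$ or its index satisfies $|k|\le j$. Samples of the first kind lie within $j^C$ of $X_j$, so at most $Nj^C$ samples are pending. We will match all of them.

New pieces are placed at *sites*: indices whose positions lie in $[2N^{11},3N^{11}]$ and are at least $N^9$ apart. There are at least $N^2/2$ sites available, and we use each at most once. For now we work with *nominal* samples. These are the old samples for $t_k\le\frac32N^{11}$, and otherwise the samples of whatever is placed at the nearest site.

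*Balancing the histograms.* Divide $[-2C_2,2C_2]\setminus[-\theta,\theta]$ into $O(1/\delta)$ bins of length at most $\delta$. Let $H(b)$ be the vector that counts the samples of a bump $b$ in each bin. Then $\|H(b)\|_1\le j^C$.

Let $e$ be the unit vector of a bin meeting $[-1,1]$. By Lemma 6 and the separation theorem, at every site $k$,

$$\pm e/j^2\in\operatorname{conv}\{\pm H(b):b\text{ is a bump at }k\}. \tag{14}$$

Adding a bump $b$ to $f$ or to $g$ changes the difference of their histograms by $H(b)$ or $-H(b)$, respectively.

Give each pending sample of modulus above $\theta$ its own $j^2$ sites. At each of them add an independent random bump to $f$ or to $g$, drawn according to (14), so as to cancel that sample in expectation. Declare the new samples of modulus above $\theta$ pending too.

The difference between the histograms of the pending samples of $f$ and $g$ has mean zero and total variance at most $Nj^C$. For some outcome, its $\ell^1$ norm is therefore at most $(Nj^C/\delta)^{1/2}$. Pair pending samples of $f$ and $g$ that lie in the same bin. This gives at most $Nj^C$ pairs and leaves at most $(Nj^C/\delta)^{1/2}$ pending samples unpaired, after increasing $C$ to include those with $|k|\le j$.

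*Making the matches exact.* For bounded $a,a'$ with $|a-a'|\le\delta$, a *relay* $(a,a')$ at a site $k$ adds

$$a\psi_k\ \text{ to }f,\qquad a\psi_k+(a'-a)\chi_{k,\Omega}\ \text{ to }g,\qquad\Omega=\{l:|l-k|\le j\}.$$

Its two samples at $k$ are $a$ and $a'$. At the other indices of $\Omega$ its two samples are equal, and we match them to each other. Outside $\Omega$ they have modulus at most $C\omega(cj)+\delta j^{Cj}\le\theta$.

If a paired $f$-sample and $g$-sample have values $a'$ and $a$, match them to the two central samples of a relay $(a,a')$.

If an unpaired pending $f$-sample has value $a_0$, choose $a_1,\dots,a_r=0$ with $1\le r\le C/\delta$ and $|a_{i+1}-a_i|\le\delta$. Add the relays $(a_{i+1},a_i)$ and match equal values along this chain. Only one central sample remains unmatched, and it is zero. Treat unpaired pending $g$-samples symmetrically.

Since $\delta^{-3}\le N$, we have used at most $Nj^C$ sites in total. All pending samples are now matched, and all unmatched nominal samples have modulus at most $\theta$.

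*Removing the interference.* Return to the original units. The actual samples differ from the nominal ones by at most $\exp(-N^5)$, because the sites are far from each other and from $X_j$. The set $\Omega'$ of all indices used in the matching has at most $Nj^C\le N^2$ elements. By (13), we can restore the nominal values of both signals on $\Omega'$ with corrections bounded by

$$\exp(-N^4)\sum_{k\in\Omega'}\omega(\cdot-t_k).$$

Call the corrected signals $f_{j+1},g_{j+1}$. All matches are exact, previously matched values are unchanged, and unmatched samples have modulus at most $\varepsilon_{j+1}$. Form $X_{j+1}$ by appending the positions of the sites used and of $\Omega'$. Both properties persist, since $Nj^C\le N_{j+1}$.

*The limit.* The increments of both signals are bounded by $C\varepsilon_j\sum_{x\in X_{j+1}}\omega(\cdot-x)$. Considering $|t|\le2N_{j+1}^{11}$ and its complement separately, we get

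$$\sup_t\frac{|f_{j+1}-f_j|+|g_{j+1}-g_j|}{e_\alpha}\le C\varepsilon_jN_{j+1}\exp\big(Cj^{\alpha(1+\gamma)}\big).$$

This is summable by the choice of $\gamma$, so the signals converge in $\mathcal B_\alpha$. Every sample of either signal is eventually matched and then never changes. The union of the matchings is the required permutation. The prescribed samples are matched, with their initial values, at the first stage. ∎

Combining the three results gives the following.

**Corollary 8.** *Let $D\ne2$ and $\alpha\ne2$. If $D>2$ and $\alpha>2$, then (ULS) determines every signal in $\mathcal B_\alpha$ for almost every random design of rate $D$. Otherwise it does so for no design of rate $D$. In particular, no design determines all bandlimited Schwartz functions.*

## III. Extension to Unsigned and Missing Samples

The finite-dimensional theory also allows unknown signs and row selections [1], [5]. Our proof accommodates unknown signs and finitely many lost or corrupted samples at no cost in the rate.

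**Proposition 9.** *Under the hypotheses of Theorem 4, the following holds with probability one for all $f,g\in\mathcal B_\alpha$ and every bijection $\sigma$ between two cofinite subsets of $\mathbb Z$. If $|f[\sigma(k)]|=|g[k]|$ on the domain of $\sigma$, then $f=\pm g$. If $f[\sigma(k)]=g[k]$ there, then $f=g$.*

*Proof.* When $g\ne\pm f$, Step 2 of Theorem 4 uses only the squares of the matched samples. Add to $\mathcal K$ the finitely many indices missing from the domain or the range of $\sigma$. Inequality (10) can then fail only for links that start outside the domain or end outside the range. Leave these links unboosted and declare their entries free. This increases $\dim\Lambda$ by an amount bounded independently of $n$, so (11) still holds.

When $g=-f$ and the signs are known, all but finitely many nonzero samples of $f$ can still be paired with their negatives. Again (11) holds. Steps 3 and 4 are unchanged. ∎

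Thus, for random designs and signals in $\mathcal B_\alpha$ with $\alpha>2$, the rate in Thakur's theorem [10] remains sufficient after the labels have been discarded along with the signs.

## IV. Conclusion and Future Work

A bandlimited signal can be recovered from its unordered samples at any rate above twice the Nyquist rate, provided that the sensors are generic and the signal is known to decay like $\exp(-(\log|t|)^\alpha)$ for some $\alpha>2$. Neither threshold can be lowered. For $\alpha<2$ the tails have enough room to hide any finite disagreement between two signals.

The boundary cases $D=2$ and $\alpha=2$ remain open. So does uniqueness with random positions and gains exactly equal to one, since Lemma 2 uses both parameters of each sensor. Fields in several dimensions will need a substitute for counting zeros. For applications, the next questions are how accurately finitely many noisy samples determine the signal, and whether it can be computed efficiently.
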